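# Tight Worst-Case Regret Bounds for Randomized Least-Squares Value Iteration in Time-Homogeneous MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much clipped randomized least-squares value iteration (C-RLSVI) gains from pooling its data across timesteps in a time-homogeneous tabular Markov Decision Process. We prove an $\tilde\Omega(H^{3/2}S\sqrt{AT})$ worst-case regret lower bound and a matching upper bound, when $T$ is polynomially large and $H$ is at least polylogarithmic. The lower bound covers every constant or logarithmically growing choice of the noise level (at least 1) and the clipping threshold. It shows that the noise level $H^3S$, introduced to make an optimism proof work, is necessary in this setting up to logarithms.

## 1 Introduction

We study the cost of exploring with randomized value functions in reinforcement learning. RLSVI (Osband et al., 2016) fits a value function to randomly perturbed data and acts greedily. Russo (2019) gave its first worst-case guarantee. Agrawal, Chen and Jiang (2021) added count-based clipping and obtained $\tilde O(H^2S\sqrt{AT})$ regret for the resulting algorithm, C-RLSVI, in time-inhomogeneous MDPs.

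Both analyses use noise of variance about $H^3S$, although a return has variance at most $H^2$. Agrawal, Chen and Jiang identify this inflation as the main source of looseness, and note that their proof fails with less noise. They close by asking for an extension to time-homogeneous MDPs. There, all timesteps can share one dataset, and the minimax regret falls to $\tilde\Theta(\sqrt{HSAT})$ (Jaksch et al., 2010; Azar et al., 2017).

In this work, we find how far that extension can go. Pooling improves their bound by a factor $\sqrt H$, and retuning the algorithm gains nothing further beyond logarithms.

**Significance of Our Results**

- The optimally tuned regret of pooled C-RLSVI is $\tilde\Theta(H^{3/2}S\sqrt{AT})$, a factor $H\sqrt S$ above the minimax rate. We know of no published lower bound for this algorithm beyond the minimax one.
- If the noise level is below $H^3S$ by a polylogarithmic factor, the algorithm can abandon an optimal action for the rest of the run.
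- Perturbing the data once per episode, instead of once per timestep, gives $\tilde O(HSA\sqrt T)$ regret. For fixed $A$, the two implementations are therefore separated by at least $\sqrt H$, up to logarithms.

**Related Works.** Variance inflation also appears in the analysis of linear Thompson Sampling (Abeille and Lazaric, 2017) and of RLSVI in low-rank MDPs (Zanette et al., 2020). Negative results for Thompson Sampling are known in linear bandits (Hamidi and Bayati, 2020; Jaiswal et al., 2026) and combinatorial bandits (Zhang and Combes, 2021). Xiong et al. (2022) attain the time-inhomogeneous minimax rate with a different algorithm, which uses a single random seed and Bernstein-type noise.

Our construction uses three known effects. Adaptive sampling biases sample means downward (Nie et al., 2018). Maximizing over noisy values biases them upward (Thrun and Schwartz, 1993). Reinforced processes amplify small leads (Pemantle, 2007). The idea of averaging many independently biased blocks is due to Hamidi and Bayati (2020).

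## 2 Preliminaries

**Markov Decision Processes.** An episodic MDP has horizon $H$, $S$ states, $A$ actions and a fixed initial state $s_1$. Rewards lie in $[0,1]$. The mean reward $R(s,a)$ and the transition law $P_{s,a}$ do not depend on the timestep. Policies may depend on it, and $V_h^\pi,V_h^*,Q_h^*$ are the usual value functions. In each episode the agent observes $(s_h,a_h,r_h,s_{h+1})$ for $h=1,\dots,H$, as in Azar et al. (2017).

**Regret.** Over $K$ episodes, or $T=KH$ steps,
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$
Throughout, $X=HSA$ and $L=\log(2XK)$.

**Empirical MDP.** Let $n_k(s,a)$ count the visits to $(s,a)$, at all timesteps, before episode $k$. The estimates $\hat R^k(s,a)$ and $\hat P^k_{s,a}$ are the total observed reward and the vector of transition counts, each divided by $n_k(s,a)+1$.

## 3 Pooled C-RLSVI Algorithm

For each timestep, C-RLSVI draws a Gaussian prior, perturbs the observed rewards and solves a ridge regression. The pooled algorithm gives each regression the whole dataset and changes nothing else. Solving the regressions yields the following form, in which our $\beta_k$ is half that of Agrawal, Chen and Jiang.

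> **Algorithm 1 (Pooled C-RLSVI).** In episode $k$:
>
> 1. Draw independent $Z_h(s,a)\sim\mathcal N(0,1)$. Set $\sigma(s,a)=\sqrt{\beta_k/(n_k(s,a)+1)}$ and $\overline V_{H+1}=0$.
> 2. For $h=H,\dots,1$, compute
> $$\hat Q_h(s,a)=\hat R^k(s,a)+\langle\hat P^k_{s,a},\overline V_{h+1}\rangle+\sigma(s,a)Z_h(s,a).$$
> Set $\overline Q_h(s,a)=\hat Q_h(s,a)$ if $n_k(s,a)>\alpha_k$. Otherwise the pair is *clipped* and $\overline Q_h(s,a)=H-h+1$. Set $\overline V_h(s)=\max_a\overline Q_h(s,a)$.
> 3. Follow the greedy policy, breaking ties uniformly at random.

The *shared-noise variant* reuses one prior and one perturbed dataset at all timesteps of an episode. Thus $Z_h(s,a)$ does not depend on $h$.

**Definition 1 (Admissible tuning).** The sequences $\alpha_k\ge0$ and $\beta_k\ge1$ are admissible if both are nondecreasing, and both are nonincreasing after division by $\log(2Xk)$. They may depend arbitrarily on $H,S,A,K$ and the confidence level.

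This includes constant tunings and the schedules of Russo and of Agrawal, Chen and Jiang.

## 4 Main Result

Let $C_0$ be a sufficiently large absolute constant. The lower bounds assume
$$S\ge42,\qquad A\ge2,\qquad H\ge L^{20}.\tag{1}$$

**Theorem 1.** *Assume (1) and $K\ge X^{3C_0}$. For every admissible tuning there is a time-homogeneous MDP with deterministic rewards on which Algorithm 1 has*
$$\mathbb E\,\mathrm{Reg}(K)=\Omega\big(H^{3/2}S\sqrt{AT}/L^3\big).$$

Large noise or a long warm-up is easily shown to be costly. The main work is to rule out small noise.

**Theorem 2.** *Assume (1). Fix an admissible tuning with $\beta_K\le H^3S/L^6$ and $K\ge X^{C_0}(1+\alpha_K)$. There is a time-homogeneous MDP with deterministic rewards on which, with probability $\Omega(1)$, Algorithm 1 has*
$$\mathrm{Reg}(K)\ge \frac{K}{X^{152}\sqrt{1+\alpha_K}}.$$

We have not optimized the exponents of $X$ and $L$. The next result, with $\delta=1/T$, shows that Theorem 1 is tight.

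**Theorem 3.** *Let $\delta\in(0,1)$ and $\iota=\log(16XT/\delta)$. Put $J=HS$ for Algorithm 1 and $J=SA$ for the shared-noise variant. Use the constants $\beta=4H^2J\iota$ and $\alpha=4\beta\iota$. In every time-homogeneous MDP, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)=O\big(H\iota\sqrt{JSAT}+H^3JSA\iota^2\big).$$

**Comparison with Agrawal, Chen and Jiang (2021).** Their bound matches the $\tilde O(DS\sqrt{AT})$ rate of Agrawal and Jia (2017), once the diameter $D$ is read as $H$ and $S$ is replaced by $SH$. The corresponding time-homogeneous rate is $HS\sqrt{AT}$. Theorem 1 shows that pooled C-RLSVI cannot attain it.

**Comparison with Xiong et al. (2022).** They motivate their single seed by observing that independent perturbations at different timesteps can cancel. Theorem 2 turns this observation into a lower bound for pooled data.

**Comparison with Hamidi and Bayati (2020).** Their examples defeat linear Thompson Sampling without inflation, and their block construction uses changing action sets. We must defeat every inflation nearly up to the prescribed one, in a fixed environment. Near that level, a single estimation error is much smaller than the noise and has to be amplified.

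## 5 Proof Outline

This section explains the proof of Theorem 2. Complete arguments are in the appendix.

### 5.1 Noise Cancels across Timesteps

Call a state-action pair a *coin* if it leads to one of two absorbing states with equal probability. After $n$ samples, its value can be wrong by about $H/\sqrt n$. Because the data are pooled, this error has the same sign at every timestep.

Suppose the coin is reached after a geometric delay of mean $H$. An earlier decision then sees the full error, but only an average of about $H$ independent perturbations. If that decision leads to one of about $S$ coins at random, the noise it sees has size $\sqrt{\beta/(HSn)}$. So if the coins are underestimated on average by about $H/\sqrt n$, the noise fails to compensate unless $\beta\gtrsim H^3S$.

Two obstacles remain. The intermediate states have noise of their own, and the errors of independent coins cancel.

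### 5.2 Learning at the Last Timestep

A visit at timestep $H$ adds a sample without causing any later visit. We add a state from which the agent chooses to reach the rest of the MDP only at timestep $H$. At that timestep it plays actions of highest immediate reward.

These actions become almost exactly known (Lemma 5). The remaining pairs, called *pulls*, receive few samples in this way. This removes the first obstacle.

### 5.3 Amplifying an Estimation Error

A *counter* is a pull with a deterministic outcome. Offer a choice between a counter and a known alternative of equal value, after a geometric delay. The averaged maximum acts as an almost deterministic bonus, which decreases with the counter's count. Counters sampled at a fixed rate therefore provide a clock (Lemma 7).

For each coin we set up a race between two options. Each option samples its own counter and receives the bonus of its rival's counter. Playing an option thus lowers its rival's bonus, so a lead reinforces itself. Only one option samples the coin, and the coin's error tips the race (Lemmas 8 and 9).

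An overestimated coin ends with about $2n$ samples, while an underestimated coin stays at about $n$. The final errors therefore have a negative mean of the same order as their standard deviation. This removes the second obstacle.

### 5.4 Final Regret Bound

The clock then stops all races. A final decision offers a slightly better action that leads to a random coin. With constant probability, the bias hides its advantage and the noise is too small to reveal it. The coins are then never sampled again.

## 6 Discussions and Conclusions

For pooled C-RLSVI, the factor $HS$ lost to Cauchy–Schwarz in the optimism proof is a real cost. Redrawing the perturbation at every timestep is responsible for its dependence on $H$.

Our lower bound concerns noise variance proportional to $1/(n+1)$, and it requires a large polynomial number of episodes. It relies on pooling, including the transition observed at timestep $H$, so it makes no claim about the unpooled algorithm. We leave open the optimally tuned rate of the shared-noise variant.

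## A Notations, Constants and Definitions

The symbols $O,\Omega,\asymp$ hide absolute constants independent of $C_0$. Since $X\ge L\ge C_0$, both $X$ and $L$ exceed any such constant. Appendices A–C work under the hypotheses of Theorem 2, except that Lemma 4 holds for any admissible tuning.

Admissibility gives
$$\beta_K\le L\beta_1,\qquad \beta_{k'}/\beta_k\le\sqrt{k'/k}\quad(k'\ge k).\tag{2}$$
It also gives $\alpha_k\ge\alpha_K/2$ and $\beta_k\ge\beta_K/2$ for $k\ge K/2$.

### A.1 Constants

In Appendices A–C, sums over $h$ run from $7$ to $H-1$.

| Role | Definition |
|---|---|
| Number of coins | $m=\lfloor(S-19)/23\rfloor\asymp S$ |
| Delay law | $d_h=\frac1H(1-\frac1H)^{h-7}\asymp\frac1H$, $\ d=\sum_hd_h\in[\frac12,1]$ |
| Sample sizes | $n=X^{100}\lceil1+\alpha_K\rceil$, $\ n_0=nX^{-16}$, $\ n_1=nX^{-11}$, $\ N=nX^{80}$ |
| Rates | $p=X^{-70}$, $\ w=X^{-30}$, $\ \rho=pwd$ |
| Times | $k_0=2X^{10}N$, $\ k_1=\lceil n/\rho\rceil$ |
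| Tolerances | $\eta=L/\sqrt{Hm}$, $\ \varepsilon=X^{-35}/\sqrt n$ |
| Coin scale | $\gamma=L^3\sqrt{\beta_K/(H^3S)}\le1$, $\ \tau=\frac\gamma4\sum_hd_h(H-h)$ |
| Small rewards | $r_0=1/\sqrt{n_0}$, $\ \Delta=\tau/(20\sqrt n)$ |
| Clock | $\bar\mu=d/\sqrt{2\pi}$, $\ b_k=\bar\mu\sqrt{\beta_k/(Xpk)}$ |

These satisfy
$$X^{-1/2}\le\eta\le L^{-9},\qquad \tau\asymp L^2\eta\sqrt{\beta_K},\qquad k_0\le k_1/X^9,\qquad 6k_1\le K.\tag{3}$$

### A.2 The MDP

Actions $3,\dots,A$ always duplicate action 2. Unless stated otherwise, all actions at a state are identical and pay 0. All rewards are deterministic and at most $1/2$.

**Absorbing states.** The states $z_0,z,z_+,z_-$ pay $0,\ \frac14,\ \frac{1+\gamma}4,\ \frac{1-\gamma}4$ per step.

**Arms.** At an arm, action 2 pays $r_0$ and moves to $z_0$. Action 1, the *pull*, pays 0. For a *counter*, the pull moves to $z$. For a *coin*, it moves to $z_+$ or $z_-$ with equal probability, and we record the outcome as $\pm1$. For each $i\le m$ there is a coin $g_i$ and three counters $x_i^+,x_i^-,u_i$.

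**Reference state.** The state $f$ pays $r_0$ and moves to a state that pays $\frac14-r_0$ and moves to $z$. Thus $f$ and all arms have the same optimal value: $(H-h)/4$ for $h<H$, and $r_0$ for $h=H$.

**Branches.** A branch consists of a waiting state and a relay. The waiting state moves to the relay with probability $1/H$ and otherwise stays put.

- In the branch $[x]$, the relay moves to $x$.
- In the branch $\langle x\rangle$, action 1 at the relay moves to $x$ and action 2 moves to $f$.

All branches have the same optimal value.

**Menus.** A menu is a binary decision tree of depth two. Its four leaves are *options*. An option pays an offset and moves to the waiting state of a random branch.

There is one *controller* menu for each $i$, with the first four options below. There is also a *final* menu, with two copies of each of the last two options. Here $\mathsf C=\frac1m\sum_l\langle u_l\rangle$ is a uniform mixture, and all unassigned probability goes to $[f]$.

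| Option | Offset | Branch probabilities |
|---|---|---|
| warm | $0$ | $\frac12\mathsf C+w[g_i]+w[x_i^+]+w[x_i^-]$ |
| $+$ | $b_{k_1}/4$ | $\frac14\mathsf C+w[g_i]+w[x_i^+]+\frac w2\langle x_i^-\rangle$ |
| $-$ | $b_{k_1}/4$ | $\frac14\mathsf C+w[x_i^-]+\frac w2\langle x_i^+\rangle$ |
| stop | $(b_{k_1}+b_{2k_1})/4$ | $[f]$ |
| risky | $\Delta$ | $\frac1m\sum_l[g_l]$ |
| safe | $0$ | $[f]$ |

The states defined so far form the *core*, which is closed under transitions.

**Entrance.** There are four more states.

- A prize state $j$ pays $\frac12$ and moves to $z_0$.
- A lobby $\ell$ pays $\frac14$. Action 2 stays at $\ell$. Action 1 *leaves*: it moves to a uniform core state with probability $X^{-5}$, and to $j$ otherwise.
- A state $o$ moves to each of $\ell,j,z_0$ with probability $1/(3H)$ and otherwise stays put.
- The initial state moves to each controller with probability $p$, to each $u_i$ with probability $Xp$, to the final menu with probability $pw/X$, and to $o$ otherwise.

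This uses $23m+19$ states. Any remaining states are unreachable.

A menu entered from $s_1$ reaches a waiting state at timestep 5. It then reaches the state after the relay at timestep $h$ with probability $d_h$.

### A.3 Quantities Attached to an Arm

For an arm $x$, the symbols $n_k(x),\sigma(x),Z_h(x)$ refer to its pull. Define
$$\xi(x)=\sum_hd_hZ_h(x),\qquad \mu(x)=\sum_hd_h\max\{Z_h(x),0\}.$$
Then $\mathbb E\mu(x)=\bar\mu$.

Let $\Sigma_i(t)$ be the sum of the first $t$ outcomes of $g_i$, extending the sequence by fresh draws if needed. The $\Sigma_i$ are independent simple random walks. Put $e(g_i)=\Sigma_i(n_k(g_i))/n_k(g_i)$, and $e(x)=0$ for a counter.

A pull is *stray* if it occurs at timestep $H$ or in an episode that passes through $o$. It is *regular* if it occurs before timestep $H$ in an episode that moves from $s_1$ to a controller. Under every policy, a regular pull of $g_i$ or of $x_i^\pm$ has probability at most $\rho$. A regular pull of $u_i$ has probability at most $p$. Each episode contains at most one pull.

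## B Concentration of Events

Generate transitions from independent uniform draws indexed by episode, timestep and state. Identical actions use the draw in the same way.

Consider the inequality
$$Z_H(s,a)>1+\max\Big\{0,\max_{a'\ne a}Z_H(s,a')\Big\}.\tag{4}$$
It has probability $\Omega(A^{-2})$. Indeed, the maximum is at most $\sqrt{2\log A}$ with probability at least $\frac12$, and $\Phi(-1-\sqrt{2\log A})=\Omega(A^{-2})$, where $\Phi$ is the standard normal distribution function.

Let $E_k(s,a)$ be the event that (4) holds in episode $k$ and the transition draws do the following.

- For $s\in\{\ell,j,z_0\}$, they lead to $o$ and then from $o$ to $s$, arriving at timestep $H$.
- For any other core state $s$, they lead through $o$ to $\ell$ at timestep 3, and leaving $\ell$ at timestep $H-1$ would lead to $s$.

For fixed $(s,a)$, these events are i.i.d. and have probability at least $X^{-8}$.

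The good event $\mathcal G$ requires the following bounds for all episodes, pairs and arms.

**(G1)** $|Z_h(s,a)|\le\zeta:=4\sqrt L$ at every timestep.

**(G2)** $|\xi(x)|$ and $|\mu(x)-\bar\mu|$ are $O(\sqrt{L/H})$. Moreover,
$$\Big|\frac1m\sum_i\mu(u_i)-\bar\mu\Big|=O\Big(\frac{\eta}{\sqrt L}\Big),\qquad \Big|\frac1m\sum_i\sigma(g_i)\xi(g_i)\Big|=O\Big(\frac{\eta}{\sqrt L}\max_i\sigma(g_i)\Big).$$

**(G3)** $\|\hat P^k_{s,a}-P_{s,a}\|_1=O\big(\sqrt{SL/(n_k(s,a)+1)}\big)$. Also, $|\Sigma_i(t)-\Sigma_i(t')|\le4\sqrt{L|t-t'|}$ for $0\le t,t'\le K$.

**(G4)** Consider the indicator of $E_k(s,a)$, of a given first transition, or of a regular pull of a given arm. On every interval $I$ of episodes, its sum differs from the sum of its conditional means by $O(\sqrt{q|I|L}+L)$. Here $q$ is its probability, or the upper bound in Section A.3. For regular pulls we require this both when conditioning on the past and when also conditioning on the current policy.

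We have $\mathbb P(\mathcal G)\ge1-O(1/K)$, by a union bound over $K^{O(1)}$ applications of standard inequalities:

- (G1) and (G2) follow from Gaussian concentration for Lipschitz functions, using $\sum_hd_h^2\le1/H$. Given the past, they fail in one episode with probability $O(K^{-2})$.
- (G3) follows from Hoeffding's inequality, with a further union bound over sign vectors for the $\ell_1$ norm.
- (G4) follows from Freedman's (1975) inequality. A martingale with increments bounded by 1 and total conditional variance at most $v$ deviates by $t$ with probability at most $2\exp(-t^2/(2v+2t))$.

## C Proof of Theorem 2

We work on $\mathcal G$. The conclusions of Lemmas 5–7 about episode $k$ use only the bounds on earlier episodes, together with (G1) and (G2) for episode $k$. We may therefore use them when taking expectations given the past.

### C.1 Learning at the Last Timestep

Say that an episode *favors* $(s,a)$ if $s_H=s$ and (4) holds.

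**Lemma 4.** *Assume (G1). Let $s$ have deterministic rewards with maximum $r^*\le\frac12$. Let $M>\alpha_K$ be an integer with $M\ge4\beta_K\zeta^2$. Suppose that $R(s,a)=r^*$ or that $r^*\le\sqrt{\beta_1/M}$. After $AM+1$ episodes favoring $(s,a)$, its count is at least $M$.*

*Proof.* Consider a favoring episode with $n_k(s,a)<M$. Either hypothesis gives $r^*-\hat R^k(s,a)\le\sigma(s,a)$.

An action $a'$ with count at least $M$ is unclipped and has $\sigma(s,a')\le\sigma(s,a)$. By (G1) and (4),
$$\overline Q_H(s,a')\le r^*+\sigma(s,a')\max\{Z_H(s,a'),0\}<\min\{1,\hat Q_H(s,a)\}\le\overline Q_H(s,a).$$
So the action played has count below $M$. This can happen in at most $AM$ episodes. ∎

Under the hypotheses of Theorem 2, we have $1+\zeta\sqrt{\beta_K}\le X^2$, and hence $\|\overline V_h\|_\infty\le X^3$. By (G1) and (G3), every unclipped pair satisfies
$$\big|\overline Q_h(s,a)-R(s,a)-\langle P_{s,a},\overline V_{h+1}\rangle\big|\le \frac{X^4}{\sqrt{n_k(s,a)+1}}.\tag{5}$$

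**Lemma 5.** *After episode $k_0$, every pull has count at least $n_0$, and every other core pair has count at least $N$. Each arm receives $O(n/X)$ stray pulls in the whole run. After episode $k_0$, an arm with count at least $n_1$ receives none.*

*Proof.* Let $M\in\{n_0,n_1,N\}$. By (G4), any $X^{10}M$ consecutive episodes contain more than $AM$ occurrences of $E_k(s,a)$. By Lemma 4, all pairs at $\ell,j,z_0$ have count at least $n_0$ after $X^{10}n_0$ episodes.

Compare these three states with the MDP in which leaving always leads to $j$. There, leaving is worth $\frac34$ at every $h<H$. Staying is worth $\frac12$ at $h=H-1$, and at least 1 earlier. By (5), the sampled values differ from these by at most
$$H\big(X^4/\sqrt{n_0}+2X^{-5}X^3\big)<\tfrac18 .$$
So from then on, the agent stays at $\ell$ until timestep $H-1$ and then leaves.

Each later occurrence of $E_k(s,a)$ therefore favors $(s,a)$. Apply Lemma 4 with $M=n_0$ to the pulls, using $r_0\le\sqrt{\beta_1/n_0}$. Apply it with $M=N$ to the other core pairs, all of which have maximal immediate reward. This proves the first claim.

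Likewise, after $2X^{10}n_1$ episodes, action 2 at every arm has count at least $n_1$. By then, an episode through $o$ can reach an arm only at timestep $H$. If the pull also has count at least $n_1$, both sampled values at that timestep have error at most $X^2/\sqrt{n_1}<r_0/2$. The pull is then not played. The number of stray pulls is thus at most $2X^{10}n_1+n_1=O(n/X)$. ∎

### C.2 Sampled Values

The *excess* of a branch is $\overline V_5-V_5^*$ at its waiting state. The *score* of an option is its offset plus the mean excess of its random branch.

**Lemma 6.** *The following hold after episode $k_0$.*

*(a) On the core, $|\overline Q_h-Q_h^*|\le X^{13}/\sqrt n$. Every arm reached before timestep $H$ is pulled.*

*(b) Let $n_k(x)\ge n_1$. Up to $O(\varepsilon)$, the excess of $[f]$ is 0, and that of $[x]$ is $\tau e(x)+\sigma(x)\xi(x)$. For a counter, the excess of $\langle x\rangle$ is $\sigma(x)\mu(x)+O(\varepsilon)$. For $h<H$, its relay at timestep $h-1$ chooses $x$ exactly when $Z_h(x)>0$, unless $\sigma(x)|Z_h(x)|=O(\varepsilon)$.*

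*(c) A menu entered at timestep 2 selects an option whose score is within $O(\varepsilon)$ of the best.*

*Proof.* Summing (5) over timesteps gives error at most $X^5/\sqrt{n_0}=X^{13}/\sqrt n$. Before timestep $H$, the pull is better than action 2 by at least $\frac14-r_0$. This proves (a).

Core pairs other than pulls contribute total error at most $HX^4/\sqrt N\le\varepsilon$. For a pull with count at least $n_1$, the extra 1 in the denominator changes its value by at most $H/n_1\le\varepsilon$. Hence, for $h<H$,
$$\overline V_h(x)-V_h^*(x)=\tfrac\gamma4(H-h)e(x)+\sigma(x)Z_h(x)+O(\varepsilon).$$
At $h=H$ the pull is not greedy, so this difference is $O(\varepsilon)$. The difference at $f$ is always $O(\varepsilon)$.

The relay of $\langle x\rangle$ takes the larger of the values at $x$ and $f$, and a waiting state averages with weights $d_h$. This proves (b). Part (c) follows because menus contain no pulls and all branches have equal optimal values. ∎

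### C.3 The Clock

Call $k$ a *race episode* if $(1+\eta)k_1\le k\le(2-\eta)k_1$.

**Lemma 7.** *Every controller selects warm for $k_1/X\le k\le(1-\eta)k_1$, selects $+$ or $-$ in race episodes, and selects stop for $k\ge(2+\eta)k_1$.*

*The counts of $g_i,x_i^+,x_i^-$ are $n(1+O(\eta))$ in the first race episode. They remain in $[n/2,3n]$ until episode $3k_1$.*

*Proof.* Let $k\ge k_1/X$. The arm $u_i$ is reached directly at rate $Xp$, and after episode $k_0$ each such visit is a pull. Its regular pulls, its stray pulls and its direct visits up to episode $k_0$ number $O(pk)$. Thus (G4) gives
$$n_k(u_i)=(1+O(1/X))Xpk\ge n_1 .$$
By (G2),
$$B_k:=\frac1m\sum_i\sigma(u_i)\mu(u_i)=b_k\big(1+O(\eta/\sqrt L)\big).$$

By Lemma 6, the scores of warm, of $\pm$ and of stop are respectively
$$\frac{B_k}2,\qquad \frac{B_k+b_{k_1}}4,\qquad \frac{b_{k_1}+b_{2k_1}}4,$$
up to an error $O(wX^{13}/\sqrt n+\varepsilon)$. This error is $O(b_{2k_1}/X)$, because $b_{2k_1}=\Omega(\sqrt{w/(Xn)})$.

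The largest of the three expressions changes at $B_k=b_{k_1}$ and at $B_k=b_{2k_1}$. By (2), $b_{k'}/b_k\le(k/k')^{1/4}$ for $k'\ge k$. So in each stated range, the claimed expression wins by $\Omega(\eta b_{2k_1})$. This exceeds the error, and the first claim follows.

Under warm, each of $g_i,x_i^\pm$ has regular pulls at rate exactly $\rho$. Under any option the rate is at most $\rho$. Stray pulls and entries to the final menu add $O(n/X)$ pulls by episode $3k_1$. The count bounds now follow from (G4) and $\rho k_1=n+O(1)$. ∎

### C.4 The Race

Fix $i$ and drop it from the notation. In a race episode, write
$$\bar\sigma=\sqrt{\beta_k/n},\qquad y=\frac{n_k(x^+)-n_k(x^-)}n,\qquad \psi=\frac{\tau e(g)}{\bar\sigma},\qquad U^\pm=\tfrac12\mu(x^\pm)-\xi(x^\pm).$$
By Lemma 7, all three arms have $\sigma\asymp\bar\sigma$. Also $\sigma(x^-)-\sigma(x^+)=\lambda\bar\sigma y$ for some $\lambda\asymp1$ determined by the past.

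The clock terms cancel between the options $+$ and $-$. Lemma 6 therefore gives
$$\frac{\mathrm{score}(+)-\mathrm{score}(-)}{w\bar\sigma}=W+\psi+\lambda U^-y+O(X^{-5}),\tag{6}$$
where
$$W=\frac{\sigma(g)\xi(g)+\sigma(x^+)(U^--U^+)}{\bar\sigma}.$$
On this scale, the selection error in Lemma 6(c) is also $O(X^{-5})$. By (G2), $U^-\in[\bar\mu/4,\bar\mu]$ and $|W|=O(\sqrt{L/H})$.

The *drift* is the expected change in $y$ due to regular pulls, given the past.

**Lemma 8.** *In a race episode, let $t\ge1/X$ and suppose that $\psi+\lambda Uy\ge t$ for all $U\in[\bar\mu/4,\bar\mu]$. Then the drift is at least $\Omega(\min\{1,t\sqrt H\}/k_1)$. If $t\ge L/\sqrt H$, the controller selects $+$. The same statements hold with all signs reversed.*

*Proof.* By (6), the controller selects $+$ whenever $W>-t/2$ and the current noise satisfies (G1) and (G2). This gives the second claim.

For the drift, define
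$$G^\pm=d-\tfrac12\sum_hd_h\mathbf 1\{Z_h(x^\mp)>0\}\ge d/2.$$
Suppose first that the relays follow the signs of the $Z_h$ exactly. Given the noise, the expected change in $ny$ is then $pwG^+$ under $+$, and $-pwG^-$ under $-$.

Negate the noise of $g$ and exchange the noises of $x^+$ and $x^-$. This preserves their joint law, negates $W$, and exchanges $G^+$ with $G^-$. Hence
$$\mathbb E\big[G^+\mathbf 1\{W>0\}-G^-\mathbf 1\{W\le0\}\big]=0.$$
Switching a selection from $-$ to $+$ raises the integrand by at least $d$. The expected change in $ny$ is therefore at least
$$pw\Big(d\,\mathbb P(-t/2<W\le0)-O(K^{-2}+\varepsilon/\bar\sigma)\Big).$$
The error term covers failures of (G1) and (G2), and the exceptional relay decisions in Lemma 6(b). It is $O(X^{-35})$.

Finally, $W$ is a centered Gaussian of variance $\asymp1/H$ plus an independent centered variable of variance $O(1/H)$. By Chebyshev's inequality, the latter is $O(H^{-1/2})$ in absolute value with probability at least $\frac12$. Integrating the Gaussian density gives
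$$\mathbb P(-t/2<W\le0)=\Omega(\min\{1,t\sqrt H\}).$$
Since $pwd/n\asymp1/k_1$, the drift bound follows. The reversed case uses the event $0<W<t/2$ in the same way. ∎

**Lemma 9.** *If $\Sigma_i(n)\ge\sqrt n/L$, then $n_{3k_1}(g_i)=2n(1+O(L^{-4}))$. If $\Sigma_i(n)\le-\sqrt n/L$, then $n_{3k_1}(g_i)=n(1+O(L^{-4}))$.*

*Proof.* Consider the first case. By (G4) and Lemma 5, on any interval of race episodes, $y$ changes by the sum of its drifts plus $O(1/X)$.

*Size of the signal.* In race episodes up to $(1+L^{-4})k_1$, the coin's count is $n(1+O(L^{-4}))$. By (G3), its sum differs from $\Sigma_i(n)$ by $O(\sqrt n\,L^{-3/2})$. Hence $\sqrt n\,e(g)\ge1/(4L)$, and (3) gives
$$\psi\ge\Omega(L\eta)\quad\text{in these episodes.}\tag{7}$$
Throughout the race, $\sqrt n\,|e(g)|=O(\sqrt L)$. By (2) and (3),
$$|\psi|=O(L^3\eta)=O(L^4/\sqrt H).\tag{8}$$

*Growth of the lead.* Initially $|y|\le C_1\eta$ for an absolute constant $C_1\ge1$. Put $v=y+2C_1\eta$, so that initially $v\ge C_1\eta$.

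While (7) holds and $v\ge C_1\eta/2$, Lemma 8 applies with $t\asymp v$. For $y\ge0$ this is immediate. For $y<0$, both $|y|$ and $v$ are $O(\eta)$, so (7) dominates.

Consider a block of $\lceil C_2k_1/\sqrt H\rceil$ such episodes that starts at $v=v_0\ge C_1\eta$. The drift is positive while $v\ge v_0/2$, so $v$ never falls below $v_0-O(1/X)\ge v_0/2$. For a large absolute constant $C_2$, Lemma 8 shows that the block increases $v$ by at least $\min\{v_0,H^{-1/2}\}$.

After $O(L)$ blocks we have $v\ge H^{-1/2}$. After $O(L^5)$ further blocks we have $y\ge2L^5/\sqrt H$. By (1), this takes $O(k_1L^{-5})$ episodes, so (7) holds throughout.

*Persistence of the lead.* By (8), whenever $y\ge L^5/\sqrt H$, Lemma 8 applies with $t=L/\sqrt H$. The drift is then positive, so $y$ stays above this level for the rest of the race. Thus the controller selects $+$ from episode $(1+L^{-4})k_1$ to episode $(2-\eta)k_1$. Under $+$ the coin is pulled at rate $\rho$, and (G4) gives the stated count.

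In the second case, apply the same argument to $-y$ and $-\psi$. The controller then selects $-$ in that range, and this option never pulls the coin. ∎

### C.5 Final Bound on Theorem 2

Define the i.i.d. variables
$$Y_i=\frac{\Sigma_i(2n)}{2\sqrt n}\mathbf 1\{\Sigma_i(n)>0\}+\frac{\Sigma_i(n)}{\sqrt n}\mathbf 1\{\Sigma_i(n)\le0\}.$$
By independence of increments, symmetry and the central limit theorem,
$$\mathbb EY_i=-\frac{\mathbb E|\Sigma_i(n)|}{4\sqrt n}\le-\frac16,\qquad \mathbb EY_i^2\le\frac32.$$
The one-sided Chebyshev inequality gives $\mathbb P(\frac1m\sum_iY_i\le-\frac18)=\Omega(1)$, uniformly in $m\ge1$.

Consider episode $3k_1$. If $|\Sigma_i(n)|\ge\sqrt n/L$, then Lemma 9 and (G3) give $\sqrt n\,e(g_i)=Y_i+O(L^{-3/2})$. For the other indices, the difference is $O(\sqrt L)$.

The expected fraction of these other indices is $O(1/L)$, because each value of $\Sigma_i(n)$ has probability $O(n^{-1/2})$. By Markov's inequality, the fraction is at most $L^{-3/4}$ with probability $1-O(L^{-1/4})$. So with probability $\Omega(1)$, the event $\mathcal G$ holds and
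$$\frac1m\sum_ie(g_i)\le-\frac1{10\sqrt n}.\tag{9}$$

Suppose the coins have not been pulled since the start of episode $3k_1$. By Lemma 6, (G2), (3) and (9),
$$\mathrm{score}(\text{risky})-\mathrm{score}(\text{safe})\le\Delta-2\Delta+O\big(L^{-5/2}\Delta+\varepsilon\big)\le-\Delta/2.$$
So the final menu selects safe. The controllers select stop, and Lemma 5 excludes stray pulls. Hence no coin is pulled in this episode either. By induction, this continues through episode $K$.

Each of these episodes has regret at least $(pw/X)\Delta=X^{-101}\Delta$. Since $K\ge6k_1$, $\tau\ge X^{-1/2}$ and $n\le2X^{100}(1+\alpha_K)$,
$$\mathrm{Reg}(K)\ge\frac K2X^{-101}\Delta\ge\frac K{X^{152}\sqrt{1+\alpha_K}}.\qquad∎$$

## D Proof of Theorem 1

Assume the hypotheses of Theorem 1. In both instances below, the expected regret equals the reward gap times the expected number of suboptimal plays.

**Lemma 10.** *If $\max\{\alpha_K,\beta_K\}\ge K^{3/5}$, then some MDP has $\mathbb E\,\mathrm{Reg}(K)=\Omega(K^{3/5})$.*

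*Proof.* Let $s_1$ be absorbing. Action 1 pays $\frac12$ and the other actions pay 0.

Consider an episode $k>K/2$ preceded by at most $K^{3/5}/2$ suboptimal plays. Action 2 is either clipped or has $\sigma\ge1/\sqrt2$. Thus $\overline Q_H(s_1,2)\ge1$ with probability $\Omega(1)$. Independently, $\overline Q_H(s_1,1)\le1$ with probability at least $\frac12$. With uniform tie-breaking, the last action is suboptimal with probability $\Omega(1)$.

If the total number of suboptimal plays exceeds $K^{3/5}/2$ with probability at least $\frac12$, we are done. Otherwise, summing over $k>K/2$ shows that its mean is $\Omega(K)$. ∎

**Lemma 11.** *If $\alpha_K,\beta_K\le K^{3/5}$, then some MDP has $\mathbb E\,\mathrm{Reg}(K)=\Omega(\sqrt{\beta_KSAT})$.*

*Proof.* Let $s_1$ move uniformly to $S-1$ absorbing states. At each of them, action 1 pays $\theta=\sqrt{\beta_KSA/T}$ and the other actions pay 0.

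By (2), Lemma 4 applies to every such pair with $M=\lceil K^{2/3}\rceil$. Episodes favor a given pair independently with probability at least $X^{-3}$. So with probability $1-O(1/K)$, after $K/2$ episodes each such pair has count at least $M$, and each absorbing state has total count at least $T/(8S)$.

From then on, under (G1), perturbations at these states are at most $\frac12$, and $|\overline V_h|\le H-h+1$. Since $M\ge H^2$,
$$\big|\overline Q_h(s,a)-R(s,a)-\overline V_{h+1}(s)-\sigma(s,a)Z_h(s,a)\big|\le\frac H{n_k(s,a)+1}\le\sigma(s,a).$$

Suppose that $s$ has had fewer than $T/(16S)$ suboptimal plays, and let $a$ be its least played suboptimal action. Then $n_k(s,a)\le\min\{n_k(s,1),T/(8SA)\}$. Hence $\sigma(s,a)\ge\max\{\sigma(s,1),\theta\}$. If $Z_h(s,a)>3$ and $Z_h(s,1)<0$, action 1 is not greedy. This has probability $\Omega(1)$ at every timestep.

The same two cases as in Lemma 10 give $\Omega(T/S)$ expected suboptimal plays at each absorbing state. The expected regret is $\Omega(\theta T)$. ∎

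*Proof of Theorem 1.* Note that $H^{3/2}S\sqrt{AT}\le X^2\sqrt K\le K^{3/5}$.

If $\max\{\alpha_K,\beta_K\}\ge K^{3/5}$, apply Lemma 10. Otherwise, if $\beta_K\ge H^3S/L^6$, apply Lemma 11. In the remaining case, $K\ge X^{C_0}(1+\alpha_K)$. Theorem 2 then gives expected regret $\Omega(K^{7/10}X^{-152})=\Omega(K^{3/5})$. ∎

## E Proof of Theorem 3

The optimism step follows Russo (2019) and Agrawal, Chen and Jiang (2021). The comparison with an independent optimistic sample follows Abeille and Lazaric (2017) and Zanette et al. (2020).

**Concentration.** Apply Hoeffding's inequality to the first samples of each pair, and take a union bound over counts up to $T$. With probability at least $1-\delta/4$, for all $k,h,s,a$,
$$\big|\hat R^k(s,a)+\langle\hat P^k_{s,a},V^*_{h+1}\rangle-Q_h^*(s,a)\big|\le2H\sqrt{\frac{\iota}{n_k(s,a)+1}}=\frac{\sigma(s,a)}{\sqrt J},$$
$$|\hat R^k(s,a)-R(s,a)|+\|\hat P^k_{s,a}-P_{s,a}\|_1=O\Big(\sqrt{\frac{S\iota}{n_k(s,a)+1}}\Big).$$
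Fix a past that satisfies these bounds.

Call the noise *bounded* if all its coordinates are at most $2\sqrt\iota$ in absolute value. This fails with probability at most $\delta/(128T)$. With bounded noise, perturbations at unclipped pairs are at most 1, so $\|\overline V_h\|_\infty\le2H$. For an absolute constant $C$, every unclipped pair then satisfies
$$\big|\overline Q_h(s,a)-R(s,a)-\langle P_{s,a},\overline V_{h+1}\rangle\big|\le C\sqrt{\frac{\alpha}{n_k(s,a)+1}}.\tag{10}$$

**Optimism.** Let $\omega(h,s)$ be the occupancy of an optimal policy $\pi^*$ under $\hat P^k$, with the process killed on reaching a clipped pair. Clipped values are optimistic, so unrolling the recursion gives
$$\overline V_1(s_1)-V_1^*(s_1)\ge\sum_{h=1}^H\sum_s\omega(h,s)\,\sigma(s,\pi_h^*(s))\big(Z_h(s,\pi_h^*(s))-J^{-1/2}\big).$$
In either variant, at most $J$ distinct Gaussian variables occur. After collecting terms, the right side is $\sum_{l\le J}c_l(Z_l-J^{-1/2})$, with coefficients $c_l\ge0$ determined by the past.

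Since $\sum_lc_l\le\sqrt J\|c\|_2$, this is nonnegative with probability at least $\Phi(-1)$. So the noise is both bounded and optimistic with probability at least $\frac18$.

**Regret in one episode.** For a trajectory, let $F$ be the sum of the right side of (10) over the steps before the first clipped pair, plus $H$ if such a pair is met. Then $0\le F=O(H)$. Let $B(\pi)=\mathbb E^\pi F$.

With bounded noise, unrolling (10) gives $V_1^\pi\le\overline V_1+B(\pi)$ at $s_1$ for every policy $\pi$. For the greedy policy it also gives $\overline V_1\le V_1^\pi+B(\pi)$.

Take a second bounded and optimistic sample, with value $\overline V_1'$ and greedy policy $\pi'$. At $s_1$,
$$V_1^*\le\overline V_1'\le V_1^{\pi'}+B(\pi')\le\overline V_1+2B(\pi')\le V_1^{\pi^k}+B(\pi^k)+2B(\pi').$$
Let $F_k$ be the realized value of $F$ in episode $k$. Averaging over the second sample gives
$$V_1^*(s_1)-V_1^{\pi^k}(s_1)\le\mathbb E[F_k\mid\text{past},\pi^k]+16\,\mathbb E[F_k\mid\text{past}].$$

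**Summation.** For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Apply Markov's inequality to the resulting supermartingale, once for each conditioning. With probability at least $1-\delta/2$, both sums of conditional means are at most $2\sum_kF_k+O(H\iota)$.

At most $SA(\alpha+1)$ episodes meet a clipped pair. If the $i$-th visit to a pair occurs while it is unclipped, then $i\le n_k(s,a)+H\le2n_k(s,a)$, because $\alpha\ge H$. Summing $i^{-1/2}$ and applying Cauchy–Schwarz gives
$$\sum_kF_k=O\big(\sqrt{\alpha SAT}+HSA\alpha\big).$$
Substituting $\alpha=16H^2J\iota^2$ completes the proof. ∎
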